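# Knowing the Distribution Saves at Most a Polylogarithmic Factor in Stochastic Allocation with Concave Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online allocation with a concave objective. Each of $m$ queries offers a finite set of vectors, one of which must be chosen on arrival, and the payoff is a concave function of the average chosen vector. Loss is measured against the distribution instance, in the worst case over distributions. We prove that for *every* continuous concave objective and *every* set of permitted vectors, the best loss with an unknown i.i.d. distribution is at most $O(\log^3 m)$ times the best loss with a known one. The same holds for independent, non-identical queries in random order. Some objectives force a factor of $\Omega(\log m)$. There is no Lipschitz or smoothness assumption and no dependence on the dimension, and the algorithm makes one call to an offline solver per query.

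If a bound for known distributions also holds when the sampling error is reflected, a second algorithm attains, up to a constant, the average of that bound over the horizons $1,\dots,m$. For hard budgets we obtain a competitive ratio of $1-O(\eta)$, given a bound $\eta$ on the imbalance between two random halves of a feasible allocation. This removes the logarithm from the bound of Kesselheim et al. for intervals of comparable length and for VC families of comparable caps.

*Key words:* Adwords, online algorithms, stochastic setting, concave objectives

## 1. INTRODUCTION

An advertising platform sees a stream of queries and must commit to one way of serving each. Its payoff is rarely a plain sum. Revenue stops at a budget, under-delivery is penalized, and advertisers want a representative audience. Each of these makes the payoff a concave function of the allocation.

A platform that knew the distribution of queries could solve one convex program and follow the solution at random. Devanur, Sivan and Azar [2012] call this the *Hypothetical-Oblivious* algorithm. For adwords, they matched its guarantee with an algorithm that knows only one distributional parameter per advertiser. They also noted that their algorithm does not extend to general allocation problems.

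Is the distribution dispensable only because adwords is special? Later work has matched known-distribution rates for several families of problems, with an analysis suited to each. We know of no result that compares the two settings for an arbitrary objective.

We give such a comparison. Whatever the concave objective, knowing the distribution reduces the worst-case loss by a factor of at most $O(\log^3 m)$. One algorithm achieves this for all problems. To bound its loss on a new problem, it is enough to analyze an average of independent random vectors. Table I lists this result and two sharper ones that need more assumptions.

**Table I.** Guarantees without knowledge of the distribution.

| Setting | Assumption | Guarantee |
|---|---|---|
| Concave objective | Best loss with known distributions is $\mathcal K(m)$ | Loss $O(\log^3 m)\,\mathcal K(m)$ |
| Concave objective on $\mathbb R^n$ | Two-sided sampling loss at most $\delta_t$ on $t$ queries | Loss $O(\frac1m\sum_{t\le m}\delta_t)$ |
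| Hard budgets | Imbalance at most $\eta$, with $\eta$ known | Ratio $1-O(\eta)$ |

All guarantees hold in expectation. The benchmark is the distribution instance, as in [Devanur et al. 2012]. Upper bounds on the loss therefore also hold against the hindsight optimum, but we do not compare the two settings under that benchmark. We have not optimized constants, and the worst-case factor remains open between $\log m$ and $\log^3m$.

### 1.1. Related Work

Devanur et al. [2019] developed the method of derandomizing Hypothetical-Oblivious with a potential function. Kesselheim et al. [2014] obtained the ratio $1-O(\sqrt{\log(2d)/k})$ for hard budgets in random order, where $k$ is the budget to bid ratio and each option uses at most $d$ resources. This already gives the rate conjectured for adwords in [Devanur et al. 2012]. We borrow their ideas of following an offline solution on the current query and of conditioning on the set of earlier queries.

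The closest work on concave objectives is by Agrawal and Devanur [2015]; see also Gupta and Molinaro [2016] for linear programs. They reduce allocation to online learning. The resulting bounds depend on Lipschitz constants and on the regret of a learner, and not on the known-distribution loss of the problem at hand.

For time-varying distributions, Alaei et al. [2012] obtain $1-O(1/\sqrt k)$ for adwords when the distributions are known. Faw et al. [2026], improving on Ghuge et al. [2025], handle hard budgets with one sample per distribution when $k=\Omega(\epsilon^{-2}\log(n/\epsilon))$. They too serve a query by inserting it among samples.

Our second algorithm is a form of bagging [Breiman 1996], whose stability was studied by Soloff et al. [2024]. Its analysis uses an out-of-bag identity in the spirit of Kim et al. [2020], a resampling argument inspired by Ivanisvili et al. [2020], and the "hole-filling" iteration from elliptic equations. Lemma 3.1 uses the classical Wright–Fisher genealogy [Kingman 1982].

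### 1.2. The Algorithm

Take $t$ queries and solve the offline problem on them. The result is good, but each decision depends on the other $t-1$ queries, so it cannot be made online. We remove this dependence with two operations. Averaging two solutions costs nothing, by concavity. Keeping a random half of a solution costs only a sampling error, which even an algorithm that knows the distribution must pay in the worst case.

So make two copies of the solution on different queries, and keep a random half of the $2t$ decisions. Each surviving decision still depends on $t-1$ other queries, but about half of those have been discarded. A discarded query need not be served, so it can be taken from the past.

Now repeat, letting the two copies *share* all queries discarded so far. Sharing is harmless because concavity holds under any coupling, and it keeps the number of past queries small. Each round halves the dependence among the survivors and consumes only $t$ more past queries. After $O(\log t)$ rounds, every surviving decision depends only on its own query and on the past.

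## 2. PRELIMINARIES AND MAIN RESULTS

### 2.1. Allocation problem

A *problem* consists of a set $V\subseteq\mathbb R^n$ and a continuous concave function $F$ on its convex hull. A *query* is a finite nonempty subset of $V$, whose elements are *options*. The algorithm knows $m$ and $F$. It chooses an option from each of $m$ queries on arrival and receives $F$ of their average. In adwords the options are the bids $b_{ij}e_i$, and $F(x)=\sum_i\min(mx_i,B_i)$.

In the *general model*, one query is drawn independently from each of $D_1,\dots,D_m$, and the queries arrive in uniformly random order. In the *i.i.d. model* all the $D_j$ are equal. Point masses give the random permutation model. The input $q_1,\dots,q_m$ is always exchangeable, with marginal $D=\frac1m\sum_jD_j$.

All distributions have finite support. The letter $C$ denotes an absolute constant that may change from line to line.

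### 2.2. Distribution instance

A *policy* $\pi$ maps each query to a distribution over its options. Let $\mu(\pi)$ be the expected option when the query is drawn from $D$. The distribution instance has value
$$\mathrm{OPT}=\max_\pi F(\mu(\pi)).$$
Hypothetical-Oblivious applies an optimal policy independently to every query. The *loss* of an algorithm on a group of queries is $\mathrm{OPT}-\mathbb EF(X)$, where $X$ is the average option it chooses there.

For independent $v_1,\dots,v_t\in V$, write $\hat\mu$ for their average and $\mu=\mathbb E\hat\mu$. Define
$$\mathcal K(m)=\sup\,[F(\mu)-\mathbb EF(\hat\mu)],$$
where the supremum is over independent $v_1,\dots,v_m$. In the i.i.d. model they are also required to be identically distributed.

**LEMMA 2.1.**

(a) *The best worst-case loss with known distributions is $\mathcal K(m)$. If $F\ge0$, the best competitive ratio with known distributions is $\inf \mathbb EF(\hat\mu)/F(\mu)$, over the same sequences with $F(\mu)>0$.*

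(b) *Let $X$ be an average of options chosen in any manner from queries at fixed arrival times, or a conditional expectation of such an average. Then $\mathbb EF(X)\le\mathrm{OPT}$.*

(c) *[Hoeffding 1963] Take a list of distributions on $V$. Let $X$ be the average of the means of $t$ of them, sampled without replacement. Let $\hat\mu$ be the average of $t$ independent draws from their uniform mixture. Then $\mathbb E\phi(X)\le\mathbb E\phi(\hat\mu)$ for every convex $\phi$.*

PROOF. (a) Hypothetical-Oblivious attains these values. No algorithm does better when every query has a single option.

(b) The vector $\mathbb EX$ equals $\mu(\pi)$ for some policy. Apply Jensen's inequality.

(c) Draw $t$ indices with replacement, and complete the distinct ones at random to a set of size $t$. By symmetry, the conditional mean of $\hat\mu$ given this set is $X$. Apply Jensen's inequality. □

### 2.3. Results

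#### 2.3.1. Main result

**THEOREM 2.2.** *In either model, for every problem, Algorithm 1 has loss at most $C\log^3(2m)\,\mathcal K(m)$ without knowing the distributions. If $F\ge0$ and the best competitive ratio with known distributions is $1-\epsilon$, its ratio is at least $1-C\epsilon\log^3(2m)$.*

*There is a problem with $n=2$ and $\mathcal K(m)\le4/m$ on which every distribution independent algorithm has loss $\Omega(\log m/m)$ for some i.i.d. instance.*

Algorithm 1 uses $F$ only through an exact offline solver, so it is efficient whenever that solver is.

#### 2.3.2. Two-sided bounds

Variance and concentration bounds usually apply equally to the sampling error $\hat\mu-\mu$ and to its negative. In that case we can do better.

**THEOREM 2.3.** *Let $F$ be concave on $\mathbb R^n$. Let $\delta_t,\epsilon_t\ge0$ be nonincreasing, with $\epsilon_t=0$ unless $F\ge0$ on $V$. Suppose that for all $t\le m$ and all independent $v_1,\dots,v_t\in V$, both signs satisfy*
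$$\mathbb EF(\mu\pm(\hat\mu-\mu))\ge(1-\epsilon_t)F(\mu)-\delta_t .$$
*Then in the general model Algorithm 2 has loss at most $\frac Cm\sum_{t=1}^m(\delta_t+\epsilon_t\mathrm{OPT})$.*

The example in Theorem 2.2 has $\delta_t=4/t$, so this bound cannot be improved in general.

#### 2.3.3. Hard budgets

Here an option is a pair $(w,c)$, with profit $w\ge0$ and consumption $c\in[0,1]^n$. Every query contains $(0,0)$. The total consumption of each resource must never exceed 1. The benchmark OPT is the largest expected total profit of a policy that meets these budgets in expectation.

For a set $J$ of resources, let $\|x\|_J=\max_{i\in J}|x_i|$. Call a vector *admissible* if it is a consumption vector from $V$ times a factor in $[0,1]$. The problem has *imbalance at most $\eta$* if, for the support $J$ of each consumption vector in $V$ and each finite list of admissible vectors (repetitions allowed),
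$$\Big\|\sum_jc_j\Big\|_J\le1\quad\Longrightarrow\quad\mathbb E\Big\|\sum_j\sigma_jc_j\Big\|_J^2\le\eta^2 .$$
The $\sigma_j$ are independent uniform signs.

**THEOREM 2.4.** *Given a bound $\eta$ on the imbalance, Algorithm 3 has competitive ratio $1-O(\eta)$ in the general model.*

**COROLLARY 2.5.** *The ratio is:*

1. *$1-O(\sqrt{\log(2d)/k})$ if each option uses at most $1/k$ of each of at most $d$ resources;*
2. *$1-O(1/\sqrt k)$ if the resources lie on a line, and each option uses a common amount, at most $1/k$, of between $L$ and $2L$ consecutive resources;*
3. *$1-O(\sqrt{d/k})$ if each option gives one impression to one advertiser, and each advertiser has a total cap of $\Theta(k)$ impressions and further caps, each at least $k$, on a family of audience segments of VC dimension at most $d$, where $d\ge1$.*

Part 1 recovers the theorem of Kesselheim et al. [2014]. Their bound has an extra $\sqrt{\log L}$ in part 2. In part 3 it grows with the number of segments that contain an impression.

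*Organization.* Sections 3, 4 and 5 prove Theorems 2.2, 2.3 and 2.4. Section 6 treats distributions that change over time.

## 3. ARBITRARY CONCAVE OBJECTIVES

Fix an instance. Let $\kappa=\mathcal K(m)$ for the additive claim and $\kappa=\epsilon\,\mathrm{OPT}$ for the multiplicative one. For a distribution $\nu$ on $V$, write $\mu_\nu$ for its mean.

In both cases Hypothetical-Oblivious has loss at most $\kappa$. Also, if $\nu$ is a random distribution with $\mathbb EF(\mu_\nu)\le\mathrm{OPT}$, then replacing $\mu_\nu$ by the average of $m$ independent draws from $\nu$ lowers $\mathbb EF$ by at most $\kappa$.

### 3.1. Hypothetical-Oblivious algorithm on fewer queries

We first show that the loss at horizon $m$ controls all shorter horizons.

**LEMMA 3.1.** *Let $\nu$ be random with $\mathbb EF(\mu_\nu)\le\mathrm{OPT}$, and let $t\le m$. The average $X$ of $t$ independent draws from $\nu$ satisfies*
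$$\mathbb EF(X)\ge\mathbb EF(\mu_\nu)-16m\kappa/t .$$
*The same holds for $t$ draws without replacement from a random list of options with empirical distribution $\nu$.*

PROOF. The second claim follows from the first and Lemma 2.1(c).

Let $\Delta_\nu(t)=F(\mu_\nu)-\mathbb E[F(X)\mid\nu]\ge0$. Any fixed convex combination of at most $t$ independent draws from $\nu$ loses at least $\Delta_\nu(t)$. Indeed, averaging it over the permutations of $t$ draws gives $X$.

Draw a first generation of $m$ independent vectors from $\nu$. Form each later generation from $m$ individuals, each of which copies an independent uniformly random parent in the previous generation. By Jensen's inequality, the average of every generation has $\mathbb EF\le\mathrm{OPT}$. So each generation costs at most $\kappa$, and generation $g+1$ has lost at most $(g+1)\kappa$.

The average of generation $g+1$ is a convex combination of its $N_g$ ancestors in the first generation. The weights are independent of the vectors. Hence
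$$\Pr[N_g\le t]\cdot\mathbb E\Delta_\nu(t)\le(g+1)\kappa .$$

Trace the ancestors backwards. The expected number of distinct parents of $N\le m$ individuals is
$$m\big(1-(1-\tfrac1m)^N\big)\le N-\tfrac1m\tbinom N2+\tfrac1{m^2}\tbinom N3\le N-\frac{N(N-1)}{3m}.$$
By Jensen's inequality, $e_g=\mathbb EN_g-1$ satisfies $e_{g+1}\le e_g-e_g^2/(3m)$. Therefore $e_g\le3m/g$.

Take $g=\lceil6m/t\rceil$. Markov's inequality gives $\Pr[N_g>t]\le1/2$. So $\mathbb E\Delta_\nu(t)\le2(g+1)\kappa\le16m\kappa/t$. □

### 3.2. A distribution independent algorithm

Fix a deterministic offline solver. Given a list of queries, it chooses one option from each so as to maximize $F$ of their average.

A *template* has $t$ *live* positions and some *data* positions. Each live position $p$ has a *bag* $S_p$, which is a list of $t$ distinct positions that includes $p$. To *run* the template, fill its positions with queries from distinct arrival times. Then give each live $p$ the option that the solver gives it on $S_p$.

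Let $\mathrm{val}(T)$ be the expectation of $F$ at the average of the $t$ live options. By exchangeability, it does not depend on which arrival times are used. By Lemma 2.1(b), $\mathrm{val}(T)\le\mathrm{OPT}$.

A *collision* is an ordered pair $(p,p')$ of distinct live positions with $p'\in S_p$. A template without collisions can be run online once its data positions are filled.

Let $T_0$ have $t$ live positions and no data, with every bag equal to the same list of all positions. Obtain $T_{j+1}$ from $T_j$ in two steps.

1. **Double.** Add a new twin for every live position. The bag of the twin of $p$ is $S_p$ with each live position replaced by its twin. Data positions are shared.
2. **Halve.** Of these $2t$ positions, keep a uniformly random $t$ live. The others become data.

Thus $T_j$ has $jt$ data positions. Put $R=\lceil2\log_2m\rceil+1$.

**LEMMA 3.2.** *Suppose $(R+1)t\le m$. With probability at least $1/2$, the template $T_R$ has no collisions. Conditioned on this event,*
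$$\mathbb E[\mathrm{OPT}-\mathrm{val}(T_R)]\le32(R+2)m\kappa/t .$$

PROOF. The options that Hypothetical-Oblivious chooses for the first $t$ queries are a uniformly random $t$-subset of its $m$ options. The solver does at least as well on these queries. So Lemma 3.1 gives
$$\mathrm{val}(T_0)\ge\mathrm{OPT}-\kappa-16m\kappa/t .$$

Fix $T_j$, and run the doubled template. Let $X$ be the average option at the original live positions and $X'$ the average at their twins. By exchangeability, $X$ and $X'$ have the same law. Concavity gives
$$\mathbb EF\big((X+X')/2\big)\ge\mathrm{val}(T_j).$$
The left side is at most OPT by Lemma 2.1(b). Halving samples $t$ of these $2t$ options without replacement and changes none of them. By Lemma 3.1,
$$\mathbb E[\mathrm{val}(T_{j+1})\mid T_j]\ge\mathrm{val}(T_j)-16m\kappa/t .$$
Altogether, $\mathbb E[\mathrm{OPT}-\mathrm{val}(T_R)]\le16(R+2)m\kappa/t$.

Doubling exactly doubles the number of collisions, since the two copies share only data. A collision survives halving with probability $\frac{t(t-1)}{2t(2t-1)}\le\frac14$. The expected number of collisions in $T_R$ is therefore at most $t^22^{-R}\le1/2$.

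Finally, $\mathrm{OPT}-\mathrm{val}(T_R)$ is nonnegative. Conditioning on an event of probability at least $1/2$ at most doubles its expectation. □

Divide time into *phases*. Put $m_0=m$ and $m_{i+1}=\lfloor m_i/2\rfloor$. Phase $i$ consists of the times $m_{i+1}+1,\dots,m_i$. It has a *history* of $a=m_{i+1}$ queries and length $\ell\in\{a,a+1\}$. There are at most $\log_2(2m)$ phases. By concavity, the total loss is at most the sum of the losses on the phases, weighted by $\ell/m$.

> **ALGORITHM 1.** In a phase with history $a$:
> 1. If $a<R$, give each query its option of largest $F$.
> 2. Otherwise let $t=\lfloor a/R\rfloor$. Sample $T_R$ repeatedly until it has no collisions, and fill its data positions with the first $Rt$ queries.
> 3. Cut the phase into blocks of $t$ queries and run the template on each block. Place a final block of $u<t$ queries on a uniformly random set of $u$ live positions.

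PROOF OF THE UPPER BOUNDS IN THEOREM 2.2. If $a<R$, each of the at most $R$ queries is served by $T_0$ with $t=1$, and has loss at most $17m\kappa$. The weighted loss of the phase is at most $17R\kappa$.

Otherwise $(R+1)t\le2a\le m$, so Lemma 3.2 bounds the loss on each full block. The options of a final short block are distributed as $u$ options sampled without replacement from a full run. By Lemma 3.1 this costs a further $16m\kappa/u$, with weight $u/m$. Since $\ell/t\le4R$, the weighted loss of the phase is at most
$$\frac\ell m\cdot\frac{32(R+2)m\kappa}t+16\kappa=O(R^2\kappa).$$
Summing over the phases gives $O(R^3\kappa)$. □

### 3.3. An example showing that a logarithm is necessary

Let $F(x)=-x_1^2-x_2$ and $V=\{(\xi+u,u^2):\xi=\pm1,\ |u|\le1\}$. With either sign,
$$F(\mu)-\mathbb EF(\mu\pm(\hat\mu-\mu))=\operatorname{Var}\hat\mu_1\le4/t .$$
In particular $\mathcal K(m)\le4/m$.

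A query has a sign $\xi$ and offers $(\xi+u,u^2)$ for every multiple $u$ of $1/m$ in $[-1,1]$. The signs are i.i.d. with mean $\theta$. Always choosing the $u$ nearest to $-\theta/2$ shows that $\mathrm{OPT}\ge-\theta^2/2-2/m^2$.

Suppose an algorithm chooses $u_t$ at time $t$, and let $X$ be its average option. From $x_1^2\ge\theta x_1-\theta^2/4$ we get
$$-\mathbb EF(X)\ge\frac{\theta^2}2+\frac1m\sum_t\mathbb E(u_t+\theta/2)^2 .$$

Let $\theta$ be uniform on $[-1,1]$. The choice $u_t$ depends on only $t$ signs, and the expected posterior variance of $\theta/2$ after $t$ signs is $\frac1{6(t+2)}$. The average loss is thus at least
$$\frac1m\sum_{t=1}^m\frac1{6(t+2)}-\frac2{m^2}=\Omega(\log m/m).$$
This completes the proof of Theorem 2.2.

## 4. OBJECTIVES WITH TWO-SIDED BOUNDS

### 4.1. Bagging

In this section a *solver* maps a multiset $S$ of $s$ queries to a policy. Let $y(S)$ be the average, over the queries of $S$, of the mean option under that policy.

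To serve a query $q$ by *bagging*, draw a fresh uniformly random $(s-1)$-subset $S$ of the history. Then draw an option for $q$ from the solver's policy for $S+q$.

We consider convex functions $G$ such that, for all $t\le m$ and all independent $v_1,\dots,v_t\in V$,
$$\mathbb EG(\mu\pm(\hat\mu-\mu))\le\gamma_tG(\mu)+\delta_t,\qquad\gamma_t\le1.1,\quad\delta_t\ge0. \tag{1}$$
By Lemma 2.1(c), the same bound holds when $\hat\mu$ is an average of mean options sampled without replacement.

We assume that either $G\ge0$, or $G=\mathrm{OPT}-F$ and the queries come from the input. In both cases every average of options or mean options has $\mathbb EG\ge0$. After taking expectations, we may therefore replace $\gamma_t$ by $1.1$.

**LEMMA 4.1.** *Let $q_1,\dots,q_M$ be exchangeable, where $M=a+\ell\le m$ and $a,\ell\ge1$. Let $s-1\le a/2$. Suppose that (1) holds, with $\delta_t\le(a/t)^2\delta$ for all $t\le a$. Serve the last $\ell$ queries by bagging from the first $a$, and let $x$ be the average of their mean options given all the queries. Then*
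$$\mathbb EG(x)\le C(Y+\delta)+\delta_\ell,\qquad\text{where }Y=\mathbb EG(y(\{q_1,\dots,q_s\})).$$

PROOF. For $s-1\le b\le a$, let $f_b(q)$ be the mean option of $q$ under bagging from the first $b$ queries. Put
$$x_b=\frac1{M-b}\sum_{t>b}f_b(q_t),\qquad L_b=\mathbb EG(x_b).$$
Thus $x=x_a$. Let $\mathcal H_b$ record the multiset of the first $b$ queries and the multiset of the remaining ones. Given $\mathcal H_b$, the two parts are in independent uniformly random orders.

*One step.* Take $b<b'\le a$ with $\rho=(M-b')/(M-b)\ge0.9$. Let $u$ be the average of $f_b(q_t)$ over $b<t\le b'$, and let $u'$ be its average over $t>b'$. Then $x_b=\rho u'+(1-\rho)u$.

Given $\mathcal H_b$, the vector $u$ is the average of a sample without replacement from a list with average $x_b$. The reflected case of (1) gives
$$\mathbb EG(2x_b-u)\le1.1L_b+\delta_{b'-b}. \tag{2}$$

Now condition on $\mathcal H_{b'}$ instead. A random subset of the first $b$ queries is then a random subset of the first $b'$, so $\mathbb E[u'\mid\mathcal H_{b'}]=x_{b'}$.

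For $b<t\le b'$, the bag $S+q_t$ is a uniform $s$-subset of the first $b'$ queries, and $q_t$ is a uniform member of it. Hence $\bar y=\mathbb E[u\mid\mathcal H_{b'}]$ is the average of $y$ over these subsets, and $\mathbb EG(\bar y)\le Y$.

Since $2x_b-u=2\rho u'-(2\rho-1)u$, we obtain
$$x_{b'}=\frac1{2\rho}\,\mathbb E[2x_b-u\mid\mathcal H_{b'}]+\Big(1-\frac1{2\rho}\Big)\bar y .$$
This is a convex combination. By Jensen's inequality and (2),
$$L_{b'}\le0.62L_b+\delta_{b'-b}+Y. \tag{3}$$

*The start.* Let $v$ be an option drawn for $q_s$ from the solver's policy for the first $s$ queries. Then $x_{s-1}=\mathbb E[v\mid\mathcal H_{s-1}]$. Given the multiset of the first $s$ queries, the mean of $v$ is $y(\{q_1,\dots,q_s\})$. So (1) with $t=1$ gives $L_{s-1}\le1.1Y+\delta_1$.

*Iteration.* Put $d_i=\lfloor0.9^ia/40\rfloor$, and let $r$ be the first index with $d_r=0$. Starting at $s-1$, apply (3) with steps $d_{r-1},\dots,d_0$.

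These steps sum to at most $a/4$, so we end at some $b\le3a/4$. Every step has $1-\rho\le(a/40)/(a/4)=0.1$, as required. Moreover,
$$\delta_{d_i}\le80^2\,0.81^{-i}\delta\quad(i<r),\qquad\delta_1\le40^2\,0.81^{-r}\delta .$$
Since $0.62<0.81$,
$$L_b\le\sum_{i<r}0.62^i(\delta_{d_i}+Y)+0.62^r(1.1Y+\delta_1)\le C(Y+\delta).$$

*The end.* Let $z$ be the average of $f_b(q_t)$ over $t>a$. Given $\mathcal H_b$, it averages $\ell$ entries sampled without replacement from a list with average $x_b$. Also $x_a=\mathbb E[z\mid\mathcal H_a]$. Therefore $L_a\le\mathbb EG(z)\le1.1L_b+\delta_\ell$. □

Given the queries, the options actually drawn are independent. One more use of (1) shows that their average $X$ satisfies
$$\mathbb EG(X)\le C(Y+\delta+\delta_\ell). \tag{4}$$

### 4.2. A distribution independent algorithm

> **ALGORITHM 2.** Use the phases of Section 3.2. Serve each query by bagging from the history of its phase, with $s=\max(1,\lceil a/4\rceil)$. The solver returns an optimal policy for the empirical distribution of the bag.

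PROOF OF THEOREM 2.3. Take $G=\mathrm{OPT}-F$, and write $\delta_t$ for $\delta_t+\epsilon_t\mathrm{OPT}$ from now on. Then (1) holds with $\gamma_t=1-\epsilon_t$.

On a bag, the solver does at least as well as the options of Hypothetical-Oblivious. Apply (1) to that algorithm's $m$ options, and then to a random $s$-subset of them. This gives $Y\le1.1\delta_m+\delta_s$.

For $a\ge1$, put $\delta_a^*=\max_{t\le a}(t/a)^2\delta_t$. We have $\delta_m\le\delta_\ell\le\delta_a^*$ and $\delta_s\le16\delta_a^*$. By (4),
$$\text{the loss on a phase with history }a\text{ is at most }C\delta_a^*. \tag{5}$$
The first query has loss at most $1.1Y+\delta_1\le C\delta_1$.

Monotonicity gives $t^2\delta_t\le2\sum_{j\le t}j\delta_j$. The history lengths at least double from one phase to the next, so
$$\sum_{\text{phases}}a\,\delta_a^*\le\sum_{\text{phases}}\frac2a\sum_{j\le a}j\delta_j\le4\sum_{j\le m}\delta_j .$$
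Since $\ell\le2a$, the theorem follows. □

### 4.3. Adwords

Let $F(x)=\sum_i\min(mx_i,B_i)$, with every bid of advertiser $i$ in $[0,B_i/k]$. An option may charge any number of advertisers.

Fix an advertiser with budget $B$. Put $\tau=m/(kt)$ and $z=m\mu_i$. The error $Z=m(\hat\mu_i-\mu_i)$ has variance at most $\tau Bz$. With either sign, this advertiser's loss has the form $\mathbb E(\pm Z-|B-z|)_+$. It is at most
$$\min\Big(\frac{\sqrt{\tau Bz}}2,\ \frac{\tau Bz}{4|B-z|}\Big)\le(\sqrt\tau+\tau)\min(z,B).$$
For the last inequality, use the first term when $B/2\le z\le2B$ and the second otherwise.

So we may take $\epsilon_t=\sqrt\tau+\tau$. Then $t^2\epsilon_t$ is increasing, and $\delta_a^*=\epsilon_a\mathrm{OPT}$. No phase loses more than OPT, so by (5) its loss is
$$O\big(\sqrt{m/(ka)}\big)\,\mathrm{OPT}. \tag{6}$$
The first query obeys the same bound with $a=1$. Summing gives the ratio $1-O(1/\sqrt k)$.

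## 5. HARD BUDGETS

We may assume $\eta\le1/400$. Repeating a consumption vector with largest entry $\alpha$ exactly $\lfloor1/\alpha\rfloor$ times shows that $\alpha\le2\eta^2$. If $m\le1/(2\eta^2)$, no budget can be exceeded, and we take the most profitable option every time. So assume $m>1/(2\eta^2)$, which implies $\eta m\ge200$.

We rescale consumption to $v=mc$, so that the budgets say that the average of $v$ is at most 1. Write $|W|_2=(\mathbb EW^2)^{1/2}$ and
$$h_t=\eta\sqrt{m/t}+\eta^2m/t .$$
Note that $h_t\le(a/t)h_a$ for $t\le a$.

### 5.1. Hypothetical-Oblivious algorithm

**LEMMA 5.1.** *Let $J$ be the support of an option and let $\beta\ge1$. Then $G(x)=(\|x\|_J-\beta)_+^2$ satisfies (1) with $\delta_t=C\beta^2h_t^2$.*

PROOF. We drop the subscript $J$. Consider a fixed list of consumption vectors with $\Lambda=\|\sum_jc_j\|$. We claim that
$$\mathbb E\Big\|\sum_j\sigma_jc_j\Big\|^2\le\eta^2(6\Lambda+\Lambda^2).$$
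If $\Lambda\ge1$, divide the list by $\Lambda$. If $0<\Lambda<1$, repeat each vector $r=\lfloor1/\Lambda\rfloor\ge1/(2\Lambda)$ times. A sum of $r$ signs has expected absolute value at least $\sqrt{r/3}$. Jensen's inequality then gives $(r/3)\,\mathbb E\|\sum_j\sigma_jc_j\|^2\le\eta^2$, which proves the claim.

Now let $c_1,\dots,c_t$ be independent. Put $\lambda=\|\sum_j\mathbb Ec_j\|$ and $z=\big|\,\|\sum_j(c_j-\mathbb Ec_j)\|\,\big|_2$. Symmetrization and the claim give
$$z\le2\eta\big(\sqrt{6(\lambda+z)}+\lambda+z\big).$$
Using $5\eta\sqrt z\le z/4+25\eta^2$, we get $z\le10\eta\sqrt\lambda+4\eta\lambda+50\eta^2$.

In rescaled units $\lambda=(t/m)\|\mu\|$. Put $e=(\|\mu\|-\beta)_+$, so that $\|\mu\|\le\beta+e$. Then
$$\big|\,\|\hat\mu-\mu\|\,\big|_2\le10\eta\sqrt{(m/t)\|\mu\|}+4\eta\|\mu\|+50\eta^2m/t\le e/50+C\beta h_t .$$
The last step uses $10\eta\sqrt{me/t}\le e/100+2500\eta^2m/t$ and $4\eta\le1/100$. Hence
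$$\mathbb EG(\mu\pm(\hat\mu-\mu))\le(1.02e+C\beta h_t)^2\le1.1e^2+C\beta^2h_t^2 .\qquad\square$$

### 5.2. A distribution independent algorithm

> **ALGORITHM 3.** Reject the first $a=\lceil\eta m\rceil$ queries. While $m-a\ge\eta m$:
> 1. Run a phase of length $\ell=\min(a,\lfloor(m-a)/2\rfloor)$.
> 2. Draw a *tentative* option for each query by bagging, with $s=\lceil a/4\rceil$. The solver maximizes the average profit on the bag, subject to the average of $v$ being at most 1 in each coordinate.
> 3. Accept the tentative option if it fits the remaining budgets.
> 4. At the end of the phase, increase $a$ by $\ell$.
>
> Reject all remaining queries.

In every phase, $a$, $s$ and $\ell$ are at least $\eta m/4$. The lengths first double and then shrink geometrically, so $\sum_{\text{phases}}\sqrt{\ell/m}=O(1)$.

**LEMMA 5.2.** *For a time $t$ in a phase, the expected tentative profit is at least $(1-C\eta\sqrt{m/t})\,\mathrm{OPT}/m$.*

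PROOF. By exchangeability, the expected tentative profit equals the expected optimum of the solver on $s$ random queries.

Take the options $(w_j,v_j)$ that Hypothetical-Oblivious draws for these queries. Let $J_j$ be their supports and $X$ the average of the $v_j$. Keeping option $j$ with probability $1/\max(1,\|X\|_{J_j})$ is feasible for the solver. This retains a profit of at least $w_j(1-(\|X\|_{J_j}-1)_+)$ from query $j$.

Condition on the distribution that produced query $j$ and on its option. The other $m-1$ options are independent, and the mean of their average has norm at most $\beta=m/(m-1)$. The other $s-1$ members of the bag are a uniform subset of them. Let $X'$ be their average. Two uses of Lemma 5.1 give $\mathbb E(\|X'\|_{J_j}-\beta)_+\le Ch_s$.

Now $X=\frac{s-1}sX'+v_j/s$, where $\frac{s-1}s\beta\le1$ and $\|v_j\|_{J_j}/s\le2h_s$. So the conditional expectation of $(\|X\|_{J_j}-1)_+$ is at most $Ch_s$.

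Finally, $\mathbb Ew_j=\mathrm{OPT}/m$. Since $s\ge\max(t/8,\eta m/4)$, we have $h_s\le C\eta\sqrt{m/t}$. □

**LEMMA 5.3.** *Conditioned on the tentative option at time $t$, the probability that it does not fit is at most $C\eta^2m^2/(m-t+1)^2$.*

PROOF. Let $t$ lie in a phase with history $a$. Label the queries to make them distinct. Condition on the set of all queries, on the query at time $t$, on the set $S_0$ of the other $s-1$ queries in its bag, and on its tentative option. Let $J$ be the support of that option.

The arrival order is now uniform, subject to the query at time $t$ being fixed and $S_0$ lying among the first $a$. We bound the total tentative consumption before time $t$ in the norm $\|\cdot\|_J$.

*Earlier phases.* The first $a$ queries are still exchangeable. Apply (4) to an earlier phase of length $\ell_i$, with $G$ from Lemma 5.1 and $\beta=1$. The solver's constraint gives $Y=0$.

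So that phase consumes at most $\ell_i/m$, plus a nonnegative error of $L^2$ norm at most $C(\ell_i/m)h_{\ell_i}\le C\eta\sqrt{\ell_i/m}$. Together, the earlier phases consume at most $a/m$ plus an error of $L^2$ norm $O(\eta)$.

*The current phase.* Let $\ell'=t-1-a$, and suppose $\ell'\ge1$. Delete $S_0$ from the history, leaving $a'=a-s+1>3a/4$ queries. These queries, followed by the $\ell'$ queries of the phase, form an exchangeable sequence.

Each of those $\ell'$ queries draws a bag by choosing a random $S'\subseteq S_0$, and then a uniform set of $s'-1$ of the other $a'$ queries, where $s'=s-|S'|$. The law of $S'$ does not depend on the arrival order.

For fixed $S'$, this is bagging with the solver that adds $S'$ to its input of $s'$ queries. That solver's average consumption on its input is at most $\beta'=s/s'$. Also $s'-1\le a'/2$ and $h_{a'}\le\frac43h_{\ell'}$. So Lemma 4.1 applies with $Y=0$, and the resulting average $x^{S'}$ satisfies
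$$\big|(\|x^{S'}\|_J-\beta')_+\big|_2\le C\beta'h_{\ell'} .$$

The number $s'-1$ is hypergeometric. The identity $\frac1{j+1}\binom{a'}j=\frac1{a'+1}\binom{a'+1}{j+1}$ and Vandermonde's formula give
$$\mathbb E\beta'\le\frac{a+1}{a'+1}\le\frac43 .$$
The average of the true mean options is $x=\mathbb E_{S'}x^{S'}$. By Minkowski's inequality, $|(\|x\|_J-\frac43)_+|_2\le Ch_{\ell'}$. Lemma 5.1 with $\beta=4/3$ extends this bound to the options actually drawn.

So the current phase has consumed at most $\frac43\ell'/m$, plus an error of $L^2$ norm at most $C(\ell'/m)h_{\ell'}=O(\eta)$.

*Conclusion.* Since $\ell'\le(m-a)/2$, the total is at most
$$1-\frac{m-a}{3m}+W,\qquad|W|_2=O(\eta).$$
The option uses at most $2\eta^2$ of any resource. It therefore fits unless $W+2\eta^2>(m-a)/(3m)$. Apply Chebyshev's inequality and use $m-a\ge m-t+1$. □

PROOF OF THEOREM 2.4. Only $O(\eta m)$ times lie outside the phases. By Lemmas 5.2 and 5.3, the fraction of OPT that is lost is at most
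$$O(\eta)+\frac Cm\sum_{t=1}^m\Big(\eta\sqrt{m/t}+\min\Big(1,\frac{\eta^2m^2}{(m-t+1)^2}\Big)\Big)=O(\eta).\qquad\square$$

### 5.3. Examples

PROOF OF COROLLARY 2.5. Fix a support $J$ and a list that is feasible on $J$.

1. Each of the at most $d$ coordinates of the signed sum is subgaussian with variance parameter at most $1/k$. Hence $\eta^2=O(\log(2d)/k)$.

2. Every interval that meets $J$ contains the first, the $L$-th or the last resource of $J$. So the amounts $\alpha_j$ of these intervals satisfy $\sum_j\alpha_j\le3$ and $\sum_j\alpha_j^2\le3/k$. The signed sum at resource $i$ is the sum over intervals that start by $i$, minus the sum over those that end before $i$. Each is a prefix sum in a fixed order. Doob's inequality gives $\eta\le4\sqrt{3/k}$.

3. The set $J$ consists of caps of one advertiser and includes the total cap. So the fractions $\alpha_j\le1$ of impressions given to this advertiser satisfy $\sum_j\alpha_j^2=O(k)$. For a family of sets $A$ of VC dimension at most $d$, the standard entropy bound [Dudley 1978] is $\mathbb E\max_A(\sum_{j\in A}\sigma_j\alpha_j)^2\le Cd\sum_j\alpha_j^2$. Dividing by the squares of the caps gives $\eta^2=O(d/k)$. □

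## 6. TIME-VARYING INPUTS

We return to concave objectives. Suppose that query $j$ is drawn independently from $D_j$ and that the queries arrive, with their indices, in an arbitrary order. The algorithm is given one independent sample from each $D_j$ in advance.

**THEOREM 6.1.** *Let $m\ge2$. In this setting, loss $O(\log^2m)\,\mathcal K(m)$ is achievable for every problem, where $\mathcal K$ refers to the general model. Under the hypotheses of Theorem 2.3, the bound of that theorem is achievable. For adwords, the ratio $1-O(1/\sqrt k)$ is achievable for any number of advertisers.*

PROOF. Split the indices at random into halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. For each half, list $a=\lfloor m/2\rfloor$ samples from the other half in random order, followed by the real queries of this half in random order. This list is distributed as a prefix of an input of the general model.

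Serve the real queries as one phase, with the samples as its history. Within a phase, a decision of Algorithm 1 or 2 depends only on the history, the query itself, and randomness that can be drawn in advance. The actual arrival order is therefore irrelevant.

The three claims follow from the bound on one phase in Section 3.2, from (5), and from (6), using concavity to combine the halves. □

*Remark 6.2.* The hybrid argument of Devanur et al. [2012] also works when each distribution is chosen adaptively. Theorem 2.2 has no analogue in that model, as the threshold example of Littlestone [1988] shows.

Let $n=2^m$ and $F=-\|\cdot\|_\infty$. Let $V$ consist of the indicator vectors of prefixes of $[n]$ and their negatives. Symmetrization and Doob's inequality give $\mathcal K(m)=O(m^{-1/2})$.

An adaptive adversary maintains an interval of coordinates, initially $[n]$. It offers a single option: the prefix that ends with the left half of the interval, multiplied by a fair sign. It keeps the left half after a plus sign and the right half after a minus sign. Every distribution has mean zero, so the benchmark is 0. The surviving coordinate counts the plus signs, so the loss is at least $1/2$.

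## 7. CONCLUSION

For every allocation problem with a continuous concave objective, the worst-case loss against the distribution instance is the same with and without knowledge of the distribution, up to a polylogarithmic factor.

The three logarithms in Theorem 2.2 come from the number of phases, the number of halving rounds, and the history that those rounds consume. Section 3.3 shows that one logarithm is necessary. Theorem 2.3 avoids the last two when the sampling bound is two-sided. We do not know whether that assumption is needed, and we leave the following conjecture.

**CONJECTURE 7.1.** *Every problem has a distribution independent algorithm with loss $O(\log(2m))\,\mathcal K(m)$ in the i.i.d. model.*
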